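# The Longest Side of a Triangle Yields the Expected Common-Neighbors Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with an underlying geometry, the endpoints of an edge tend to share many neighbors, whereas the endpoints of a randomly inserted edge do not. Cohen, Fischbeck, Friedrich, and Krejca quantify this effect for a random geometric graph overlaid with an Erdős–Rényi graph. They determine the expected *common-neighbors* (CN) score of both kinds of edges by integrating the overlap of two disks over the distance of their centers.

We give a short, self-contained proof of their two theorems for the full range of parameters. It rests on the fact that each side of a random triangle is equally likely to be the longest. After this observation, we only need the area of a 120° sector, the area of a triangle, and the mean of a uniform distribution.

**Keywords:** Common neighbors · Random geometric graphs · Noise.

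## 1 Introduction

Many networks are *local*, in the sense that their edges tend to lie in many triangles. An edge whose endpoints have few common neighbors is thus suspicious, and Zhang, Kiranyaz, and Gabbouj [9] build methods for detecting outlier edges on this observation. A natural test case is a random geometric graph [6] into which independent edges are inserted as noise. Kahle, Tian, and Wang [5] study the cliques around edges of such graphs. Cohen, Fischbeck, Friedrich, and Krejca [1] compute the expected number of common neighbors of an edge exactly.

The difficulty in this computation is the probability that two neighbors of a vertex of the geometric graph are adjacent. Its value, $1-3\sqrt3/(4\pi)$, is classical and, up to normalization, equals the third virial coefficient of hard disks [8]. We know of two earlier routes to it.

The first route writes the overlap of two disks as a function of the distance of their centers and integrates this function. Cohen et al. [1] do so by evaluating two inverse-trigonometric integrals, each over two ranges. Dall and Christensen [2, Appendix A] and Dhara, van Leeuwaarden, and Mukherjee [3, Section 6] integrate the overlap in arbitrary dimension. The second route, from statistical mechanics, uses the virial equation and the density expansion of the pair correlation function. It expresses the third virial coefficient through the overlap at a single distance [7, Section II B]. In effect, it differentiates the triangle probability with respect to the radius. The same single-overlap identity can be read off from eqs. (20) and (21) of [2], where it results from reversing a double integral.

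**Contribution.** We prove Theorems 1 and 2 of Cohen et al. [1] without the overlap function and without the virial equation. A symmetry among three vertices replaces both, so there is no antiderivative to find and no volume to differentiate. The formulas are those of [1], and our contribution is the proof. Singling out the longest side of a triangle, which confines the third vertex to a lens of fixed shape, is an old device. It appears in Lewis Carroll's problem on obtuse triangles [4, Problem 58]. We are not aware of an earlier use of it for the present computation.

**Methodology.** Three vertices form a triangle in the geometric graph exactly if their largest distance is at most the connection radius. By symmetry, we may prescribe which pair is farthest apart, at the cost of a factor of 3. The third vertex then lies in a lens whose area is proportional to the squared distance of that pair, and this squared distance is uniformly distributed. This settles adjacent pairs. Non-adjacent pairs follow by one subtraction, and one identity accounts for the noise in both cases.

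**Results.** We obtain the exact expected CN score of a geometric edge (Theorem 1) and of a pure noise edge (Theorem 2). As in [1], the difference of the two is of the order of the expected geometric degree. The complete proofs are in Appendix A and rely on none of the works cited above.

## 2 Preliminaries

All graphs are simple and undirected, and they share a set $V$ of $n\ge 2$ labeled vertices. We write $\Gamma_H(v)$ for the set of neighbors of $v$ in a graph $H$, and $\overline{C}$ for the complement of an event $C$. Conditional statements are asserted whenever the condition has positive probability.

### 2.1 Setting

The *CN score* of two distinct vertices $u$ and $v$ in $H$ is $|\Gamma_H(u)\cap\Gamma_H(v)|$. Throughout, we fix $u$ and $v$ and denote their score by $N_H$. We abbreviate
$$a:=\frac{3\sqrt3}{4}.$$

### 2.2 Random-Graph Models

**Random Geometric Graphs.** The vertices receive independent, uniform positions in the unit torus, and we identify each vertex with its position. The torus distance is
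$$\operatorname{dist}(x,y)=\Big(\sum_{i=1}^2\min\{|x_i-y_i|,\,1-|x_i-y_i|\}^2\Big)^{1/2}.$$
For a radius $r\in[0,1/4]$, the *base graph* $G_{\mathrm{rgg}}=(V,E_{\mathrm{rgg}})$ joins all pairs at distance at most $r$.

**Erdős–Rényi Graphs.** For $p\in[0,1]$, the *overlay graph* $G_{\mathrm{er}}=(V,E_{\mathrm{er}})$ contains each pair with probability $p$, independently of the other pairs and of the positions.

**Mixed Graphs.** The *mixed graph* is $G=(V,E_{\mathrm{rgg}}\cup E_{\mathrm{er}})$. We let $R$ be the event $\{u,v\}\in E_{\mathrm{rgg}}$ and $K$ the event $\{u,v\}\in E_{\mathrm{er}}$. Each of them implies that $\{u,v\}$ is an edge of $G$.

## 3 Theoretical Results

We first state the probability that a single vertex is a common neighbor of $u$ and $v$ (Section 3.1). Summing over all vertices then gives the expected scores (Section 3.2).

### 3.1 Probabilities for a Third Vertex

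Fix $w\in V\setminus\{u,v\}$. Let $A$ be the event $\{u,w\}\in E_{\mathrm{rgg}}$, and let $B$ be the event $\{v,w\}\in E_{\mathrm{rgg}}$. Given the positions of $u$ and $v$, each of $A$ and $B$ asks $w$ to lie in a disk of area $\pi r^2$. Hence, each is independent of $R$. Since the three vertices play symmetric roles,
$$R,\ A,\ B\ \text{ are pairwise independent, each with probability }\pi r^2. \tag{1}$$

**Without Noise.** The first lemma contains all of the remaining geometry.

**Lemma 1.** *For $C\in\{R,\overline R\}$, let $q_C:=\Pr[A\cap B\mid C]$. Then*
$$q_R=(\pi-a)r^2\qquad\text{and}\qquad q_{\overline R}=\frac{a\pi r^4}{1-\pi r^2}. \tag{2}$$

**With Noise.** Let $W$ be the event $w\in\Gamma_G(u)\cap\Gamma_G(v)$. The second lemma says by how much the overlay graph raises the probabilities in eq. (2).

**Lemma 2.** *For $C\in\{R,\overline R\}$, we have*
$$\Pr[W\mid C]=(1-p)^2q_C+2p(1-p)\pi r^2+p^2. \tag{3}$$
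*Consequently, $\Pr[W\mid C]=q_C+s_C$, where*
$$
\begin{aligned}
s_R&=pr^2\big(2a-(\pi+a)p\big)+p^2,\\
s_{\overline R}&=p\pi r^2\Big(2(1-p)-(2-p)\frac{ar^2}{1-\pi r^2}\Big)+p^2.
\end{aligned}\tag{4}
$$

### 3.2 The Expected Scores of Base and Overlay Edges

The following are the two main theorems of Cohen et al. The first concerns an edge of the base graph.

**Theorem 1 ([1, Theorem 1]).** *Let $n\ge2$, $r\in[0,1/4]$, and $p\in[0,1]$. With $q_R$ and $s_R$ as in eqs. (2) and (4),*
$$\mathbb E[N_G\mid R]=\mathbb E[N_{G_{\mathrm{rgg}}}\mid R]+(n-2)s_R\quad\text{and}\quad\mathbb E[N_{G_{\mathrm{rgg}}}\mid R]=(n-2)q_R.$$

The second concerns an edge that belongs to the overlay graph only. Its statement in [1] defines $R$ with "$\notin$" in place of "$\in$". This is a misprint, as the surrounding text and the proof there show.

**Theorem 2 ([1, Theorem 2]).** *Let $n\ge2$, $r\in[0,1/4]$, and $p\in[0,1]$. With $q_{\overline R}$ and $s_{\overline R}$ as in eqs. (2) and (4),*
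$$\mathbb E[N_G\mid \overline R,K]=\mathbb E[N_{G_{\mathrm{rgg}}}\mid \overline R,K]+(n-2)s_{\overline R}\quad\text{and}\quad\mathbb E[N_{G_{\mathrm{rgg}}}\mid \overline R,K]=(n-2)q_{\overline R}.$$

The last two terms of eq. (3) do not depend on $C$, so they cancel when we compare the two kinds of edges:
$$
\begin{aligned}
\mathbb E[N_G\mid R]-\mathbb E[N_G\mid\overline R,K]&=(n-2)(1-p)^2(q_R-q_{\overline R})\\
&=(n-2)(1-p)^2r^2\Big(\pi-\frac{a}{1-\pi r^2}\Big).
\end{aligned}
$$
For $r\le1/4$, the last factor lies between $1.5$ and $1.9$. Thus, the difference is $\Theta(nr^2)$ whenever $p$ is bounded away from $1$. This includes the regime $p=o(1)$ discussed in [1].

## 4 Conclusion

The expected CN scores in the mixed graph are determined by two quantities of the base graph, its edge probability and its triangle probability. Measuring a triangle by its longest side reduces the latter to the area of one lens. The noise then multiplies the gap between the two expected scores by exactly $(1-p)^2$. The argument uses that a lens keeps its shape when it is rescaled. This fails in the hyperbolic plane, and it would be interesting to find a substitute for the hyperbolic random graphs that Cohen et al. [1] study empirically.

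## A Proofs

We prove the statements of Section 3 in the order in which they appear.

### Statements in Section 3.1

*Proof of Lemma 1.* If $r=0$, then only $q_{\overline R}$ is defined, and it equals $0$. So let $r>0$, and let $\ell=\operatorname{dist}(u,v)$.

**The longest side.** Let $L$ be the event that $w$ is within distance $\ell$ of both $u$ and $v$. The event $R\cap A\cap B$ says that the largest of the three distances among $u,v,w$ is at most $r$. Ties have probability $0$, since circles have area $0$. By symmetry, this event therefore splits into three equally likely parts, according to which pair is farthest apart. The part for $\{u,v\}$ is $R\cap L$. Hence,
$$q_R=3\Pr[L\mid R].$$

**The lens.** Fix $u$ and $v$ with $0<\ell\le r$, and view the torus as the unit square centered at $u$. Inside the disk of radius $\ell$ around $u$, coordinates differ by at most $2\ell\le1/2$, so all distances are Euclidean. Thus, $L$ says that $w$ lies in the intersection of the Euclidean disks of radius $\ell$ around $u$ and $v$.

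Each of the two corners of this lens forms an equilateral triangle with $u$ and $v$. The chord between the corners therefore cuts the lens into two halves, each of which is a 120° sector of radius $\ell$ minus the triangle spanned by its two bounding radii. So the lens has area
$$2\Big(\frac{\pi}{3}-\frac{\sqrt3}{4}\Big)\ell^2=\frac23(\pi-a)\,\ell^2.$$

**Adjacent pairs.** For $t\in[0,r^2]$, we have $\Pr[\ell^2\le t]=\pi t$. Given $R$, the variable $\ell^2$ is thus uniform on $[0,r^2]$ and has mean $r^2/2$. It follows that
$$q_R=3\cdot\frac23(\pi-a)\cdot\frac{r^2}{2}=(\pi-a)r^2.$$

**Non-adjacent pairs.** By (1),
$$\Pr[A\cap B\cap\overline R]=\Pr[A\cap B]-\Pr[R]\,q_R=(\pi r^2)^2-\pi r^2(\pi-a)r^2=a\pi r^4.$$
Dividing by $\Pr[\overline R]=1-\pi r^2$ gives $q_{\overline R}$. ∎

*Proof of Lemma 2.* Independently of the positions, the overlay graph contains none, exactly one, or both of the pairs $\{u,w\}$ and $\{v,w\}$ with probability $(1-p)^2$, $2p(1-p)$, and $p^2$, respectively. The event $W$ occurs exactly if the base graph supplies the missing pairs. Given $C$, it does so with probability $q_C$, $\pi r^2$ (by (1)), and $1$, respectively. This proves eq. (3).

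Subtracting $q_C$ from eq. (3) leaves
$$p\big(2(1-p)\pi r^2-(2-p)q_C\big)+p^2.$$
Inserting eq. (2) gives eq. (4). For $C=R$, we use $2(1-p)\pi-(2-p)(\pi-a)=2a-(\pi+a)p$, and for $C=\overline R$, we factor out $\pi r^2$. ∎

### Statements in Section 3.2

*Proof of Theorems 1 and 2.* Let $C\in\{R,\overline R\}$. Summing the probabilities from Lemmas 1 and 2 over the $n-2$ choices of $w$ gives
$$\mathbb E[N_{G_{\mathrm{rgg}}}\mid C]=(n-2)q_C\qquad\text{and}\qquad\mathbb E[N_G\mid C]=(n-2)(q_C+s_C).$$
For $C=R$, this is Theorem 1. The two scores and the event $\overline R$ depend only on the positions and on overlay pairs other than $\{u,v\}$. They are thus jointly independent of $K$, so conditioning on $K$ as well changes neither expectation. For $C=\overline R$, this gives Theorem 2. ∎
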